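\documentclass[11pt,reqno]{amsart}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\zz}{\mathbb{Z}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\vol}{\operatorname{vol}}

\title[Fair distributions of bundles]{Fair distributions of bundles: counting and unequal shares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Suppose that $r\ge 2$ persons share $n\ge (r-1)m$ homogeneous bundles of $m$ kinds of goods, and that everybody must get the same amount of each good. We show that there are at least $r^{n-(r-1)m}$ ways to hand out all but $(r-1)m$ bundles unbroken so that the others can be cut to make the outcome fair. This bound is attained. It follows from a sharp probabilistic form of the Shapley--Folkman lemma for bounded independent random vectors. When each person must be handed $\lfloor (n-(r-1)m)/r\rfloor$ unbroken bundles, as Sober\'on conjectured to be possible, we determine the least number of ways up to a factor depending only on $r$ and $m$. Finally, for arbitrary shares $\alpha_1,\dots,\alpha_r$, we show that $(r-1)m$ cuts suffice to give every person $j$ their exact share of each good and at least $\lfloor\alpha_jn\rfloor-m$ unbroken bundles.
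\end{abstract}

\maketitle

\section{Introduction}

Many theorems on fair division are proved by showing that an equivariant map has a zero. Alon's necklace theorem \cite{Alon} is the standard example. This method has two limitations: it says little about the number of solutions, and it needs the participants to be interchangeable. The first is familiar from Sierksma's conjecture on the number of Tverberg partitions. There, the classical bound of Vu\v{c}i\'c and \v{Z}ivaljevi\'c \cite{VZ} is roughly the square root of the conjectured one, and the gap was only recently reduced to a factor exponential in the number of points \cite{Tv}. In this paper, we address both limitations for the problem of distributing bundles.

We use the language of Sober\'on \cite{Sob}. There are $r\ge2$ children and $n$ cookies, and each cookie carries some amount of each of $m\ge1$ kinds of frosting. Cookies are homogeneous: a fraction of a cookie carries that fraction of each of its frostings. Sharing a cookie among $\ell$ children costs $\ell-1$ cuts. A distribution is \emph{fair} if all children get the same amount of every frosting. Throughout the paper we write
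\[
D=(r-1)m.
\]
A fair distribution with at most $D$ cuts always exists, and $D$ cuts may be necessary \cite{Alon,GHIMS}. Sober\'on proved that one can also give every child roughly $n/r-mr/2$ full cookies. He conjectured that the right number is $\lfloor (n-D)/r\rfloor$, and proved this for $r=2$ and when $r$ is a power of two dividing $n+m$. He closed his paper with the problem of bounding the number of solutions from below.

There may be infinitely many ways to cut, so we count the ways to choose the full cookies. A \emph{deal} gives some of the cookies, uncut, to the children. It is \emph{feasible} if the remaining cookies can be distributed with at most $D$ cuts so that the result is fair. Our main result determines the least possible number of feasible deals of each size.

\begin{theorem}\label{thm:main}
Let $r\ge2$, $m\ge1$, and $0\le t\le n-D$. For any $n$ cookies with $m$ kinds of frosting, there are at least
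\[
r^t\binom{n-D}{t}
\]
feasible deals of exactly $t$ cookies to $r$ children. In particular, at least $r^{n-D}$ feasible deals leave only $D$ cookies undealt.
\end{theorem}

Equality holds for every $t$ in the following example from \cite{Sob}, which we call the \emph{standard example}. Each frosting is spread evenly over its own $r-1$ cookies, and the other $n-D$ cookies are plain. A frosted cookie exceeds a fair share, so a deal is feasible exactly when it uses only plain cookies.

For $r=2$ and generic cookies, the feasible deals are the faces of a centrally symmetric simple polytope of dimension $n-m$. That case of Theorem~\ref{thm:main} is the known lower bound on their number, due to B\'ar\'any and Lov\'asz \cite{BL} and strengthened by Stanley \cite{Stanley}. Adin \cite{Adin} extended Stanley's method to other cyclic symmetries. For $r\ge3$, however, the faces given by deals can have very many vertices, and counting vertices does not count deals.

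Our proof uses no symmetry, and it gives a general statement about sums of random vectors. By the Shapley--Folkman lemma \cite{Starr}, the mean of a sum of bounded random vectors in $\rr^d$ can be written as a sum in which all but $d$ terms lie in the corresponding supports, and the other $d$ lie in their convex hulls. We find the exact worst-case probability that a random outcome gives such a representation.

\begin{theorem}\label{thm:SF}
Let $1\le d\le f\le n$. Let $X_1,\dots,X_n$ be independent random vectors, where $X_i$ takes values in a compact convex set $K_i\subset\rr^d$. Let $F$ be a uniformly random $f$-element subset of $\{1,\dots,n\}$, independent of the $X_i$. Then
\[
\Pr\left[\ \sum_{i=1}^n\mathbb{E}X_i\ \in\ \sum_{i\notin F}X_i+\sum_{i\in F}K_i\ \right]\ \ge\ \binom fd\Big/\binom nd .
\]
\end{theorem}

The right side is the probability that $F$ contains $d$ given indices. Thus equality holds if $X_i$ is uniform on $\{e_i,-e_i\}$ and $K_i=[-e_i,e_i]$ for $i\le d$, while $K_i=\{0\}$ for $i>d$.

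Theorem~\ref{thm:main} does not control how many cookies each child is dealt. With the optimal equitable guarantee, the standard example is still the worst one up to a factor independent of $n$.

\begin{theorem}\label{thm:balanced}
Let $r\ge2$, $m\ge1$, and $n\ge D$. Write $n-D=rk+s$ with $0\le s<r$. For any $n$ cookies with $m$ kinds of frosting, the number of feasible deals that give exactly $k$ cookies to each of $r$ children is at least
\[
c(r,m)\,\frac{(n-D)!}{(k!)^r\,s!},\qquad\text{where } c(r,m)=4^{-D}(r+1)^{-(r+1)D}.
\]
In the standard example, this number is $(n-D)!/((k!)^r s!)$.
\end{theorem}

The assertion that the number is positive is Sober\'on's conjecture. That part follows quickly from a connectivity lemma of Alon, Frankl, and Lov\'asz \cite{AFL}. To obtain the count, we combine their lemma with Sober\'on's cyclic dealing and follow his suggestion of varying the order of the cookies. We do not know whether $c(r,m)$ can be replaced by $1$ when $r\ge3$.

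Our last result concerns children with different entitlements. Goldberg, Hollender, Igarashi, Manurangsi, and Suksompong \cite{GHIMS} showed that $D$ is the optimal number of cuts for any shares, with no control on who gets the full cookies. Questions about the cookies needed by a single person appear in \cite{BCK}. We show that all children can be served simultaneously, with a loss that depends neither on their number nor on their shares.

\begin{theorem}\label{thm:shares}
Let $\alpha_1,\dots,\alpha_r$ be positive real numbers with sum $1$. Any $n$ cookies with $m$ kinds of frosting can be distributed with at most $(r-1)m$ cuts so that every child $j$ gets exactly an $\alpha_j$ fraction of each frosting and at least $\lfloor\alpha_jn\rfloor-m$ full cookies.
\end{theorem}

For no $m$ can this bound be raised by one in general. Moreover, if $\alpha_j$ is irrational, then for infinitely many $n$ child $j$ cannot be promised more than $\lfloor\alpha_jn\rfloor-m+1$ full cookies, even if the others ask for none.

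Section~\ref{sec:notation} fixes the notation, and Section~\ref{sec:shares} contains the proof of Theorem~\ref{thm:shares}. Section~\ref{sec:idea} explains the idea behind Theorems~\ref{thm:main} and~\ref{thm:SF}, which are proved in Section~\ref{sec:main}. We prove Theorem~\ref{thm:balanced} in Section~\ref{sec:balanced}. The examples for Theorem~\ref{thm:shares} and some open questions are in Section~\ref{sec:remarks}.

\section{Notation and definitions}\label{sec:notation}

Let $[n]=\{1,\dots,n\}$, and let $\Delta\subset\rr^r$ be the simplex with vertices $e_1,\dots,e_r$. Cookie $i$ is described by a vector $v_i\in\rr^m$, whose entries may have either sign. A \emph{distribution} is a point $y\in\Delta^n$, where $y_{ij}$ is the fraction of cookie $i$ given to child $j$. Its number of cuts is the number of its positive entries minus $n$. It is \emph{fair for the shares} $\alpha_1,\dots,\alpha_r$ if
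\[
\sum_{i=1}^n y_{ij}v_i=\alpha_j\sum_{i=1}^n v_i\qquad\text{for all } j\in[r].
\]
The equation for $j=r$ follows from the others. Unless shares are specified, they are all $1/r$. The following standard observation lets us ignore the number of cuts until the end of each proof.

\begin{lemma}\label{lem:cuts}
If $y$ is fair for some shares, then there is a distribution $y'$ with at most $D$ cuts that is fair for the same shares and has $y'_{ij}=0$ whenever $y_{ij}=0$. In particular, every child keeps their full cookies.
\end{lemma}

\begin{proof}
The fair distributions that vanish where $y$ does form a nonempty polytope. In the remaining coordinates it is the set of nonnegative solutions of $n+D$ linear equations. Any of its vertices has at most $n+D$ positive entries.
\end{proof}

Connectedness is meant in the homotopy sense, and $(-1)$-connected means nonempty. We use three standard facts (see \cite{Bjorner}).
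\begin{itemize}
\item A union of faces of a nonempty polytope that contains all faces of dimension at most $\ell$ is $(\ell-1)$-connected.
\item If two subcomplexes of a polyhedral complex are $\ell$-connected and their intersection is $(\ell-1)$-connected, then their union is $\ell$-connected.
\item The $(\ell+1)$-fold join $\zz_p^{*(\ell+1)}$ has dimension $\ell$ and is $(\ell-1)$-connected.
\end{itemize}
For nonempty $T\subseteq[r]$, let $\Delta_T$ be the face of $\Delta$ spanned by the $e_j$ with $j\in T$.

\begin{theorem}[Knaster, Kuratowski, Mazurkiewicz 1929 \cite{KKM}]\label{thm:KKM}
If $A_1,\dots,A_r\subseteq\Delta$ are closed and $\Delta_T\subseteq\bigcup_{j\in T}A_j$ for every nonempty $T\subseteq[r]$, then the sets $A_j$ have a common point.
\end{theorem}

\begin{theorem}[Dold 1983 \cite{Dold}]\label{thm:Dold}
Let $p$ be a prime, and let $E$ and $Y$ be finite complexes with free actions of $\zz_p$. If $E$ is $\ell$-connected and $\dim Y\le\ell$, there is no continuous equivariant map $E\to Y$.
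\end{theorem}

\section{A simple proof of Theorem~\ref{thm:shares}}\label{sec:shares}

We treat the children outside a group $T$ as a single person. Then only $|T|m$ equations matter, so some member of $T$ loses about $m$ cookies or fewer. Theorem~\ref{thm:KKM} turns this into a statement about all children. The way we build a map face by face follows Aharoni and Haxell \cite{AH}, and the connectedness of polytope skeleta is used in a related way in \cite{BFZ}.

Let $P$ be the polytope of distributions that are fair for the given shares. Let $H_j\subseteq P$ be the set where child $j$ has at least $\lfloor\alpha_jn\rfloor-m$ full cookies. For nonempty $T\subseteq[r]$, let $P_T$ be the set of $y\in P$ such that
\begin{itemize}
\item the vector $(y_{1j},\dots,y_{nj})/\alpha_j$ is the same for all $j\notin T$, and
\item $\sum_i y_{ij}\le\alpha_jn$ for all $j\notin T$.
\end{itemize}
Each $P_T$ is a polytope containing the point $y_{ij}=\alpha_j$. If $T'\subseteq T$, then $P_{T'}\subseteq P_T$.

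\begin{lemma}\label{lem:group}
Every face of $P_T$ of dimension at most $|T|-1$ is contained in $\bigcup_{j\in T}H_j$.
\end{lemma}

\begin{proof}
Let $t=|T|$. Merge the children outside $T$, if there are any, into one person $*$. This identifies $P_T$ with the subset of a product of $n$ simplices defined by the $tm$ fairness equations for the children in $T$ and by the inequality
\[
\lambda(y):=\sum_{i}\sum_{j\in T}y_{ij}\ \ge\ n\sum_{j\in T}\alpha_j .
\]
Let $y$ lie in a face of $P_T$ of dimension at most $t-1$, and let $\Pi$ be the smallest face of the product that contains $y$. The number of cookies that are split after the merging is at most $\dim\Pi$.

The directions parallel to $\Pi$ that preserve $\lambda$ and the $tm$ equations form a space of dimension at least $\dim\Pi-tm-1$. We can move $y$ slightly both ways along any of them without leaving $P_T$. Hence this space has dimension at most $t-1$, and $\dim\Pi\le t(m+1)$.

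If $*$ has a part of some split cookie, then the children in $T$ receive strictly less than $t(m+1)$ cookies' worth of split cookies. If not, then $\lambda$ is constant on $\Pi$, so the same count gives $\dim\Pi\le t(m+1)-1$ and we reach the same conclusion. In both cases, the children in $T$ have more than $\sum_{j\in T}(\alpha_jn-m-1)$ full cookies in total. Some $j\in T$ therefore has more than $\alpha_jn-m-1$, and so at least $\lfloor\alpha_jn\rfloor-m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shares}]
Let $C_T=P_T\cap\bigcup_{j\in T}H_j$. Each condition $y_{ij}=1$ defines a face of $P_T$, so $C_T$ is a union of faces of $P_T$. By Lemma~\ref{lem:group}, it is $(|T|-2)$-connected. Also, $C_{T'}\subseteq C_T$ if $T'\subseteq T$.

We construct a continuous map $\varphi:\Delta\to P$ with $\varphi(\Delta_T)\subseteq C_T$ by induction on $|T|$. Send $e_j$ to any point of $C_{\{j\}}$. For $|T|\ge2$, the boundary of $\Delta_T$ is a sphere of dimension $|T|-2$ that has already been mapped into $C_T$, so the map extends to $\Delta_T$.

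The closed sets $\varphi^{-1}(H_j)$ satisfy the hypothesis of Theorem~\ref{thm:KKM}. Thus some fair distribution lies in every $H_j$. Lemma~\ref{lem:cuts} reduces its number of cuts to at most $D$.
\end{proof}

\section{Intuitive idea of the main proof and a wall-crossing argument}\label{sec:idea}

The fair distributions form a polytope, and a feasible deal is a face of it. We give weights to the vertices so that the face of a deal of $t$ cookies carries at most an $r^{-t}$ fraction of the total weight. Every vertex has at least $n-D$ full cookies, so it lies in at least $\binom{n-D}{t}$ such faces. Theorem~\ref{thm:main} then follows by double counting.

The difficulty is that the problem left after a deal is no longer symmetric, since the undealt cookies must make up for unequal amounts of frosting. We therefore need weights whose total can only decrease when the target amounts move away from their mean. Determinants have this property.

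Let $(a_\nu)$ be a finite family of vectors spanning $\rr^N$, where $N\ge2$, and let $x_\nu>0$. A \emph{basis} is a set $B$ of $N$ indices whose vectors are linearly independent. We write $\cone(B)$ for the cone they generate, $|\det B|$ for the absolute value of their determinant, and $x^B=\prod_{\nu\in B}x_\nu$. A \emph{wall} is a hyperplane spanned by $N-1$ of the vectors. A point is \emph{generic} if it lies on no wall. For generic $b$, define
\[
\tau(b)=\sum_{B:\ b\in\cone(B)}x^B\,|\det B|,
\]
where the sum is over bases. This function is locally constant and takes finitely many values. Its maximum is positive.

When the polytope $\{y\ge0:\sum y_\nu a_\nu=\sum x_\nu a_\nu\}$ is bounded and nondegenerate, the terms of $\tau(\sum x_\nu a_\nu)$ correspond to its vertices. They are proportional to the Wachspress coordinates of $x$, that is, to the volumes of the cones over the facets of the polar polytope \cite{Warren,JSWD}. We do not need this interpretation, and we prove the required property directly.

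\begin{lemma}\label{lem:wall}
The function $\tau$ attains its maximum at every generic point sufficiently close to $c=\sum_\nu x_\nu a_\nu$.
\end{lemma}

\begin{proof}
Let $b_0$ be generic and so close to $c$ that no wall strictly separates the two points. Let $b$ be any generic point. After moving $b$ slightly, we may assume that no point of the segment from $b$ to $b_0$ lies on two different walls. We show that $\tau$ does not decrease along this segment.

Suppose the segment crosses a wall $H$ at a point $z$. Let $h$ be the unit linear functional with kernel $H$ and $h(b_0)>0$. By the choice of $b_0$, we have $h(c)\ge0$.

The bases whose contribution changes at $z$ are those whose cone has $z$ on its boundary. Since $H$ is the only wall through $z$, these are exactly the sets $R\cup\{\nu\}$ where $R$ consists of $N-1$ indices whose vectors span $H$, $z\in\cone(R)$, and $h(a_\nu)\neq0$. Near $z$, the cone of such a basis coincides with the half-space bounded by $H$ that contains $a_\nu$. So the basis enters the sum if $h(a_\nu)>0$ and leaves it if $h(a_\nu)<0$. Its determinant has absolute value $\vol(R)\,|h(a_\nu)|$, where $\vol(R)$ is the $(N-1)$-dimensional volume of the parallelepiped spanned by $R$. The change in $\tau$ is therefore
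\[
\sum_R x^R\vol(R)\sum_\nu x_\nu h(a_\nu)=h(c)\sum_R x^R\vol(R)\ \ge\ 0.\qedhere
\]
\end{proof}

\section{Main proof}\label{sec:main}

\begin{proof}[Proof of Theorem~\ref{thm:SF}]
Let $\mu=\sum_i\mathbb{E}X_i$. Assume first that each $X_i$ takes finitely many values $g_{ij}$, with probabilities $x_{ij}>0$, and that these values affinely span $\rr^d$. Consider the vectors
\[
a_{ij}=(e_i,g_{ij})\in\rr^n\times\rr^d
\]
with weights $x_{ij}$. Their weighted sum is $c=(1,\dots,1,\mu)$. Let $\tau$ be the function of Section~\ref{sec:idea} for this family, and let $\Phi>0$ be its maximum. For a fixed $f$-element set $F\subseteq[n]$, the vectors $a_{ij}$ with $i\in F$ span the coordinate subspace $\rr^F\times\rr^d$. Let $\tau_F$ be the corresponding function on that subspace, and let $\Phi_F$ be its maximum.

An \emph{outcome outside $F$} is a set $\pi$ consisting of one pair $(i,j)$ for each $i\notin F$. It has probability $x^\pi$. For $b\in\rr^n\times\rr^d$, set
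\[
b^\pi=b-\sum_{(i,j)\in\pi}b_i\,a_{ij}\ \in\ \rr^F\times\rr^d .
\]
Let $B'$ be a set of pairs $(i,j)$ with $i\in F$. Expanding along the coordinates $i\notin F$ shows that $\pi\cup B'$ is a basis of the whole space if and only if $B'$ is a basis of $\rr^F\times\rr^d$, and that the two determinants have the same absolute value.

Suppose that $b$ is generic and that $b_i>0$ for all $i\in[n]\setminus F$. Then $b^\pi$ is generic for the smaller family, since a wall containing it would span, together with $\pi$, a wall containing $b$. Moreover, $b\in\cone(\pi\cup B')$ if and only if $b^\pi\in\cone(B')$. For such $b$, we conclude that
\begin{equation}\label{eq:split}
\text{the bases of the form $\pi\cup B'$ contribute exactly } x^\pi\,\tau_F(b^\pi) \text{ to } \tau(b).
\end{equation}
We use this at two different points.

\smallskip
\emph{First, we show that $\Phi_F\le\Phi$.} Take $b'\in\rr^F\times\rr^d$ at which $\tau_F$ is maximal. Choose a generic $b\in\rr^n\times\rr^d$ close to $b'$ with $b_i>0$ for all $i\in[n]\setminus F$. Every $b^\pi$ is then close to $b'$, so $\tau_F(b^\pi)=\Phi_F$. Different outcomes give different bases, and \eqref{eq:split} yields
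\[
\Phi\ \ge\ \tau(b)\ \ge\ \sum_\pi x^\pi\,\Phi_F=\Phi_F .
\]

\emph{Second, we count near $c$.} Choose a generic $b$ so close to $c$ that its first $n$ coordinates are positive, that $\tau(b)=\Phi$, and that the cone of a basis contains $c$ whenever it contains $b$. This is possible by Lemma~\ref{lem:wall} and because the cones are closed.

Every basis $B$ has $n+d$ elements and contains a pair $(i,j)$ for each $i\in[n]$. Hence at most $d$ indices $i$ occur in $B$ more than once. At least $\binom{n-d}{f-d}$ sets $F$ of size $f$ contain all of these indices, and for each such $F$ the basis has the form $\pi\cup B'$. By \eqref{eq:split},
\begin{equation}\label{eq:count}
\binom{n-d}{f-d}\,\Phi\ \le\ \sum_{|F|=f}\ \sum_\pi x^\pi\,\tau_F(b^\pi).
\end{equation}
If $\tau_F(b^\pi)>0$, then $b$, and therefore $c$, lies in some $\cone(\pi\cup B')$. The first $n$ coordinates of $c$ are $1$, so this gives
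\[
\mu\in\sum_{(i,j)\in\pi}g_{ij}+\sum_{i\in F}K_i .
\]
Thus only pairs $(F,\pi)$ in the event of the theorem contribute to \eqref{eq:count}, and each contributes at most $x^\pi\Phi_F\le x^\pi\Phi$. Dividing by $\binom nf\Phi$, we find that the event has probability at least
\[
\binom{n-d}{f-d}\Big/\binom nf=\binom fd\Big/\binom nd .
\]

For general $X_i$, fix $\varepsilon>0$. Rounding and adding a small independent finitely supported noise gives independent vectors $X_i'$ of the kind treated above with $\|X_i'-X_i\|\le\varepsilon$. Apply the result to the $X_i'$ and the convex hulls of their values. With probability at least $\binom fd/\binom nd$, the point $\mu$ is within distance $2n\varepsilon$ of $\sum_{i\notin F}X_i+\sum_{i\in F}K_i$. This set is compact, so letting $\varepsilon\to0$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Give each cookie to an independent uniformly random child. Let $X_i\in(\rr^m)^{r-1}=\rr^D$ record the frosting that the first $r-1$ children get from cookie $i$. Let $K_i$ be the convex hull of its values, which describes all ways of sharing that cookie. Apply Theorem~\ref{thm:SF} with $d=D$ and $f=n-t$.

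The assignment of the cookies outside $F$ is a uniformly random deal of $t$ cookies. The event in Theorem~\ref{thm:SF} says that it extends to a fair distribution, and by Lemma~\ref{lem:cuts} it is then feasible. So the number of feasible deals of $t$ cookies is at least
\[
r^t\binom nt\binom{n-t}{D}\Big/\binom nD=r^t\binom{n-D}{t}.\qedhere
\]
\end{proof}

\section{Equal numbers of full cookies}\label{sec:balanced}

Call a deal a \emph{$k$-deal} if it gives exactly $k$ cookies to each child. We will describe a short list of $k$-deals that contains a feasible one for every choice of frostings, and then permute the cookies at random.

For nonnegative integers $k_1,\dots,k_r$, let $X(n;k_1,\dots,k_r)\subseteq\Delta^n$ be the set of distributions in which each child $j$ has at least $k_j$ full cookies. It is a union of faces. The next lemma is a form of the connectivity result behind the Alon--Frankl--Lov\'asz theorem \cite{AFL}. We include a proof.

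\begin{lemma}\label{lem:AFL}
If $\ell=n-\sum_jk_j\ge0$, then $X(n;k_1,\dots,k_r)$ is $(\ell-1)$-connected.
\end{lemma}

\begin{proof}
The space is nonempty, which settles the case $\ell=0$. It is convex if all $k_j$ are zero. Otherwise we use induction on $n$. Let $X_0=X(n-1;k_1,\dots,k_r)$, which is $(\ell-2)$-connected. For each $j$ with $k_j\ge1$, let $X_j\supseteq X_0$ be the same space with $k_j$ lowered by one. It is $(\ell-1)$-connected. Our space is the union of the sets
\[
Y_j=(X_0\times\Delta)\cup(X_j\times\{e_j\}),\qquad k_j\ge1 .
\]
Each $Y_j$ deformation retracts to $X_j\times\{e_j\}$, and any two of them meet exactly in $X_0\times\Delta$. Adding them one at a time shows that their union is $(\ell-1)$-connected.
\end{proof}

Write $\gamma_r=(r+1)^{-(r^2-1)m}$. We first treat the case $s=0$, that is, the statement
\begin{equation}\label{eq:star}
\text{any $rk+(r-1)m$ cookies have at least }\gamma_r\,\frac{(rk)!}{(k!)^r}\text{ feasible $k$-deals, for all $k\ge0$.}
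\end{equation}

\begin{proof}[Proof of \eqref{eq:star} for $r=p$ prime]
The empty deal is feasible, so assume $k\ge1$. Label the children by $\zz_p$. Set $D$ cookies aside and divide the others into blocks $1,\dots,k$, with the $p$ cookies of each block labeled by $\zz_p$. A block is \emph{in position} $g\in\zz_p$ if, for every $h$, its cookie $h$ goes uncut to child $h+g$.

Let $a=\min(k,D)$. Let $\mathcal L$ be the list of all $k$-deals for which there is a set $A$ of $a$ blocks such that every block outside $A$ is in some position, and blocks $b$ and $b+1$ are in the same position whenever both are outside $A$.

There are $\binom ka$ choices for $A$ and at most $p^{a+1}$ choices for the positions. At most $(p+1)D$ cookies remain. Each goes to a child or to nobody, and the fate of the last one is determined by the others. Since $\binom ka p^a\le\binom{pk}{a}\le\binom nD$, we get
\begin{equation}\label{eq:list}
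|\mathcal L|\ \le\ \binom ka p^{a+1}(p+1)^{(p+1)D-1}\ \le\ \gamma_p^{-1}\binom nD .
\end{equation}

We claim that $\mathcal L$ contains a feasible deal. View a point of $E=\zz_p^{*(D+1)}$ as a partition of $[0,k]$ by points $0\le t_1\le\dots\le t_D\le k$, with a label from $\zz_p$ on each interval of positive length. Subdivide the simplices of $E$ along the hyperplanes on which some $t_l$ is an integer. The group $\zz_p$ acts by shifting the labels, and it permutes the resulting cells freely.

Call block $b$ \emph{quiet} at a point of $E$ if no $t_l$ lies in $(b-1,b)$. In that case, $[b-1,b]$ lies in one labeled interval, and we give the block that label. The quiet blocks and their labels are constant on each open cell $\sigma$. On the boundary of $\sigma$, those blocks remain quiet and keep their labels.

Let $X_\sigma\subseteq\Delta^n$ consist of the distributions in which every child has at least $k$ full cookies and every block that is quiet on $\sigma$ is in the position given by its label. If $u$ blocks are not quiet, then $X_\sigma$ is a copy of $X(pu+D;u,\dots,u)$. By Lemma~\ref{lem:AFL}, it is $(D-1)$-connected. We have $X_{\sigma'}\subseteq X_\sigma$ when $\sigma'$ is a face of $\sigma$, and $X_{g\sigma}=gX_\sigma$, where $\zz_p$ acts on $\Delta^n$ by shifting the children. Since $\dim E=D$, we can extend over one orbit of cells at a time to obtain an equivariant map $\varphi:E\to\Delta^n$ with $\varphi(\sigma)\subseteq X_\sigma$ for all $\sigma$.

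Compose $\varphi$ with the equivariant map
\[
y\mapsto\Big(\sum_i y_{ij}v_i-\frac1p\sum_i v_i\Big)_{j\in\zz_p}.
\]
Its values are $p$-tuples of vectors in $\rr^m$ with sum zero. These form a space of dimension $D$, and $\zz_p$ acts freely on its unit sphere. As $E$ is $(D-1)$-connected, Theorem~\ref{thm:Dold} shows that the composition vanishes at some $e\in E$. Thus $y=\varphi(e)$ is fair.

For each point $t_l$ of $e$, select a block $b$ with $t_l\in[b-1,b]$. Enlarge the selection to a set $A$ of $a$ blocks. The blocks outside $A$ are quiet, and adjacent ones have the same label. In $y$, each child has $k-a$ full cookies from these blocks and at least $a$ others. Keeping $a$ of the others for each child gives a deal in $\mathcal L$. It is feasible by Lemma~\ref{lem:cuts}, which proves the claim.

The claim holds for every ordering of the cookies. After a uniformly random permutation of the cookies, each member of $\mathcal L$ becomes a uniformly random $k$-deal. Hence at least a $1/|\mathcal L|$ fraction of all $k$-deals are feasible. The number of $k$-deals is $\binom nD(pk)!/(k!)^p$, so \eqref{eq:list} gives \eqref{eq:star}.
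\end{proof}

We pass to composite $r$ by the usual subdivision into groups \cite{Alon,Sob}, keeping track of multiplicities.

\begin{lemma}\label{lem:product}
If \eqref{eq:star} holds for $r=a\ge2$ and for $r=b\ge2$, then it holds for $r=ab$.
\end{lemma}

\begin{proof}
Let $w=(b-1)m$ and $K=bk+w$. The number of cookies is $aK+(a-1)m$. Form $a$ groups of $b$ children, and choose a feasible $K$-deal to the groups. In each group, choose a $k$-deal that is feasible for its $K$ cookies alone. If each group splits the rest of its share evenly, the outcome is fair. By Lemma~\ref{lem:cuts}, we obtain a feasible $k$-deal to all $ab$ children. The number of ways to make these choices is at least
\[
\gamma_a\frac{(aK)!}{(K!)^a}\left(\gamma_b\frac{(bk)!}{(k!)^b}\right)^a
\ \ge\ \gamma_a\gamma_b^a\,\frac{(aw)!}{(w!)^a}\,\frac{(abk)!}{(k!)^{ab}}.
\]
Here we used $\frac{(aK)!}{(K!)^a}\ge\frac{(aw)!}{(w!)^a}\frac{(abk)!}{((bk)!)^a}$, which follows by partitioning two disjoint sets separately.

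The final deal determines all the choices once we know where its $D$ undealt cookies went in the first round. There are at most $\binom{D}{aw}(aw)!/(w!)^a\le 2^D(aw)!/(w!)^a$ possibilities. It remains to check that $2^{-D}\gamma_a\gamma_b^a\ge\gamma_{ab}$. The numbers $2$, $a+1$, and $b+1$ are at most $ab+1$, so it is enough that
\[
(ab-1)+(a^2-1)+a(b^2-1)\le a^2b^2-1 .
\]
This is equivalent to $ab-1\le a(a-1)(b^2-1)$, which holds for $a,b\ge2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:balanced}]
We now know \eqref{eq:star} for every $r\ge2$. Choose any $s$ cookies, split each of them evenly, and apply \eqref{eq:star} to the other $rk+D$. By Lemma~\ref{lem:cuts}, the resulting $k$-deals are feasible for all $n$ cookies. Each arises from at most $\binom{D+s}{s}\le4^D$ choices of the $s$ cookies, because $s\le r-1\le D$. The number of feasible $k$-deals is therefore at least
\[
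4^{-D}\gamma_r\binom ns\frac{(rk)!}{(k!)^r}\ \ge\ c(r,m)\binom{n-D}{s}\frac{(rk)!}{(k!)^r}=c(r,m)\,\frac{(n-D)!}{(k!)^r\,s!}.\qedhere
\]
\end{proof}

\section{Remarks}\label{sec:remarks}

We begin with the examples for Theorem~\ref{thm:shares}. Take equal shares with $r>m$, and let $n\ge rm$ be a multiple of $r$. In the standard example, at most $n-(r-1)m<r(n/r-m+1)$ cookies stay uncut, so some child gets at most $n/r-m$ of them. Next, let $\alpha_j$ be irrational. There are infinitely many $N$ for which the fractional part of $\alpha_jN$ exceeds $1-1/m$. Let $n=mN$, and spread each frosting evenly over its own $N$ cookies. Child $j$ can then get at most $m\lfloor\alpha_jN\rfloor=\lfloor\alpha_jn\rfloor-m+1$ full cookies.

For rational shares with small denominators one may be able to do better, as Theorem~\ref{thm:balanced} shows for equal shares. If all shares are multiples of $1/q$, can every child $j$ be given $\lfloor\alpha_jn+m/q\rfloor-m$ full cookies? We do not know.

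Theorem~\ref{thm:SF} also gives a count for unequal shares. Set aside $f\ge D$ uniformly random cookies, and give each of the others independently to child $j$ with probability $\alpha_j$. The proof of Theorem~\ref{thm:main} shows that, with probability at least $\binom fD/\binom nD$, the cookies set aside can be distributed with at most $D$ cuts so that all shares are met exactly.

Different deals may extend to the same distribution. Given the distribution, however, a deal is determined by its set of undealt cookies. So one distribution accounts for at most $\binom{n}{D+s}$ of the deals in Theorem~\ref{thm:balanced}. For fixed $r$ and $m$, it follows that at least $r^n/n^{O(1)}$ different distributions satisfy Sober\'on's conjecture.

Finally, for $r=2$ and $n=2k+m$ with $k\ge1$, Sober\'on's alternating construction gives the exact constant in Theorem~\ref{thm:balanced}. An infeasible deal stays infeasible under small changes of the $v_i$. We may therefore assume that the cookies are generic, so that every fair distribution cuts at least $m$ of them. Put the density $(-1)^iv_i$ on $[i-1,i]$. The Hobby--Rice theorem \cite{HR} gives a function $\sigma:[0,n]\to\{-1,1\}$ with at most $m$ sign changes against which this density integrates to zero. Setting $y_{i1}-y_{i2}=(-1)^i\int_{i-1}^i\sigma$ defines a fair distribution. By genericity, the sign changes lie inside $m$ different cookies, and so the other cookies go to the two children alternately. Since the children can be exchanged, at least two of the $2\binom nm$ alternating $k$-deals are feasible. Averaging over all orderings gives at least $\binom{2k}{k}$ feasible $k$-deals, as in the standard example. Whether the standard example is also the exact minimizer in Theorem~\ref{thm:balanced} for $r\ge3$ remains open.

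\end{document}
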